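\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\V}{\mathbb V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\title{Local time-by-covariate interactions assure power gains over complete-case ANCOVA under covariate-dependent dropout whenever any method can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal trials are often analyzed with a mixed model for repeated measures (MMRM), in the hope that intermediate outcomes will add power to a complete-case analysis of covariance (ANCOVA). Schuler showed that time-by-covariate interactions keep MMRM from losing to ANCOVA when there is no dropout. Wang and Du obtained a guarantee for outcomes missing completely at random. We treat dropout that depends in an unknown way on treatment and on $K$ baseline covariates. MMRM with interactions can then be less precise than ANCOVA, and it can be inconsistent although the ANCOVA model is exactly right. We construct a closed-form estimator that fits the interactions locally. It is uniformly valid if either the final-visit mean is linear or dropout is completely random, and its standard error never exceeds that of ANCOVA. In the second case it is also at least as precise as the estimator of Wang and Du. In the first case it needs $a+b>K/2$, where $a$ and $b$ are the H\"older exponents of the dropout probabilities and of the intermediate means. We prove that this is sharp by finding, for all $a,b\ge0$, the best local power that a valid procedure can assure. Intermediate outcomes contribute nothing if $a+b\le K/2$. They contribute exactly what linear prediction yields if $a\le K/2<a+b$. They yield the full semiparametric gain if $a>K/2$.
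\end{abstract}

\section{Introduction}

Many randomized trials measure a continuous outcome at several visits and target the difference in means at the last one. Some subjects leave early. Complete-case ANCOVA discards them, whereas MMRM uses their earlier outcomes \cite{mallinckrodt}. A trialist who prefers the longitudinal analysis would like an assurance that it is valid when ANCOVA is valid and that it is no less powerful.

Schuler \cite{schuler} proved that, in the absence of dropout, the limiting estimated variance of the usual MMRM is at least that of ANCOVA. He also proved that the model with time-by-covariate interactions, MMRM$\otimes$, ties with ANCOVA. His framework lets dropout depend on covariates and treatment, but power under dropout is studied there by simulation. Wang and Du \cite{wangdu} extended the comparison to outcomes missing completely at random (MCAR). They showed that a model fitted separately in each arm, IMMRM, is at least as precise as all three estimators under arbitrary misspecification. Their guarantee does not cover covariate-dependent dropout.

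We give a guarantee that does, and we show that it is the best possible. Theorem \ref{thm:gain} provides one estimator that retains the precision of IMMRM under MCAR and improves on ANCOVA under covariate-dependent dropout. It uses no parametric model for dropout or for the intermediate outcomes, and it allows any allocation ratio and unknown heteroskedasticity. Theorem \ref{thm:limit} finds the greatest power that any valid method can assure, at every level of smoothness. Theorem \ref{thm:bias} shows that a gain remains available, with exactly the asymptotic bias of ANCOVA, when every working model is wrong.

Several ingredients are known. The semiparametric bounds called $V_2$ and $V_2^{\cC}$ below belong to the theory of Robins and Rotnitzky \cite{rr1,rr2}; see also \cite{chenbreslow,davidian}. Alcorta \cite{alcorta} studies the gap between linear and nonlinear prediction under MCAR. Subtracting an optimal multiple of a mean-zero statistic is a standard way to improve a complete-case estimator \cite{chenchen,bartlett}. Our statistics are products of residuals, like the generalised covariance measure \cite{shahpeters}, and we control their bias by the argument of Donald and Newey \cite{donald}. The condition $a+b>K/2$ is familiar from efficient estimation of an expected conditional covariance \cite{robins09,neweyrobins}, and our lower bound adapts the paired perturbations of \cite{robins09}. That rough nuisance functions can defeat uniformly valid or efficient inference is a theme of \cite{ritov,shahpeters,rose}. In our problem ANCOVA always has the root-$n$ rate, so the issue is the exact constant. To our knowledge, neither the combined guarantee nor the three-regime power bound has appeared before.

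\section{Estimators}

\paragraph{Notation}
There are $n$ independent subjects. Each has covariates $X\in[-1,1]^K$, a treatment $W\in\{0,1\}$ independent of $X$ with $P(W=w)=\pi_w>0$, and outcomes $Y=(Y_1,\dots,Y_J)^\top$. Outcome $Y_j$ is observed when $R_j=1(T\ge j)$ equals one, where $T\in\{0,\dots,J\}$. Put $Z=(X,W)$ and $D=(1,X^\top,W)^\top$, and let $e_W$ be the unit vector with $e_W^\top D=W$. Define
\[
p_j=P(T\ge j\mid Z),\qquad m_j=\E[Y_j\mid Z],\qquad \epsilon_j=Y_j-m_j,\qquad \sigma^2=\E[\epsilon_J^2\mid Z].
\]
The target is $\tau=\E[m_J(X,1)-m_J(X,0)]$. We write $P$ for the law of $(Z,T,Y)$ and $\En$ for a sample average.

\paragraph{Assumptions}
Fix a constant $C$. All laws considered satisfy the following.
\begin{itemize}
\item[(A1)] $T$ is independent of $Y$ given $Z$, and $p_J\ge1/C$.
\item[(A2)] $X$ has a density between $1/C$ and $C$, $\E[|Y|^4\mid Z]\le C$, and $\E[\V(Y_{>j}\mid Z,Y_{\le j})\mid Z]\succeq I/C$ for $0\le j<J$.
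\end{itemize}
For $s>0$, a function has $s$-H\"older norm at most $L$ if its derivatives up to order $r=\lceil s\rceil-1$ are bounded by $L$ and those of order $r$ are $(s-r)$-H\"older with constant $L$. The $0$-H\"older norm is the supremum norm. We use three classes of laws.
\begin{itemize}
\item $\cS(a,b,L)$: in each arm, every $p_j$ has $a$-H\"older norm at most $L$, and every $m_j$ with $j<J$ has $b$-H\"older norm at most $L$.
\item $\cL(a,b,L)$: the laws in $\cS(a,b,L)$ with a linear final mean, $m_J=D^\top\theta$.
\item $\cC$: dropout is MCAR within each arm, so that the $p_j$ depend only on $W$. No smoothness or linearity is assumed.
\end{itemize}
The last two are the standard situations in which complete-case ANCOVA is consistent.

\paragraph{ANCOVA}
Let $\hat\theta$ be the least-squares coefficient of $Y_J$ on $D$ among completers, and let $\hat\tau_A=e_W^\top\hat\theta$. Its estimated influence function and sandwich variance are
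\[
\hat\psi=\hat A(Z)R_J(Y_J-D^\top\hat\theta),\qquad \hat A(Z)=e_W^\top\En[R_JDD^\top]^{-1}D,\qquad \hat V_A=\En[\hat\psi^2].
\]
Removing hats gives the population versions $\theta,\tau_A,\psi,A,V_A$. Generalized inverses are used if a sample matrix is singular.

\paragraph{MMRM, MMRM$\otimes$ and IMMRM}
These are Gaussian maximum likelihood estimators with an unstructured covariance matrix and visit-specific intercepts and treatment effects. MMRM has one covariate slope, and MMRM$\otimes$ has one per visit. IMMRM also lets the slopes and the covariance differ between arms, and averages the fitted treatment difference over all subjects.

Suppose that $J=2$ and $Y_1$ is always observed. The MMRM$\otimes$ likelihood factors into a regression of $Y_1$ on $D$ and a regression of $Y_2$ on $(D,Y_1)$ among completers \cite{anderson}. If $\hat\gamma$ is the coefficient of $Y_1$ in the latter, then
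\begin{equation}\label{eq:mmrm}
\hat\tau_\otimes=\hat\tau_A+\hat\gamma\,(\hat\tau^{\rm all}-\hat\tau^{\rm cc}),
\end{equation}
where $\hat\tau^{\rm all}$ and $\hat\tau^{\rm cc}$ are the ANCOVA estimates for $Y_1$ from all subjects and from completers. Thus MMRM$\otimes$ corrects ANCOVA by a multiple of a contrast. Under covariate-dependent dropout the contrast need not tend to zero, and the multiple need not reduce variance.

\paragraph{ANCOVA$\oplus$: with local time-covariate interactions}
Our estimator repairs both defects. Choose an order $k\in\{0,1,2\}$ and an integer $q\ge1$. Let $\phi_r(Z)$ list the monomials in $X$ of degree at most $r$, each multiplied by each of the two arm indicators. We form three kinds of contrast, each with an estimated influence function $\hat u$.

\emph{Dropout contrasts} bring in the intermediate outcomes. Cut $[-1,1]^K$ into $\lceil(n/\log^2n)^{1/K}\rceil^K$ equal cubes, and call a cube paired with an arm a \emph{cell}. Fix $1\le j<J$. Let $F^\perp$ denote the residual from regressing a variable $F$ on polynomials in $X$ of degree at most $\lfloor K/2\rfloor$, separately in each cell, among subjects with $R_j=1$. For a function $h(Z,Y_{\le j})$, the contrast is $\En[\hat u]$ with
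\begin{equation}\label{eq:contrast}
\hat u=R_j\,R_{j+1}^\perp\,h^\perp .
\end{equation}
Order $0$ uses no dropout contrasts. Order $1$ uses, for every $j$, each product $h$ of a coordinate of $\phi_q$ with one of $Y_1,\dots,Y_j$. Order $2$ adds the products of a coordinate of $\phi_q$ with $1(Y_{\le j}\in B)$, for the first $q$ boxes $B$ in a fixed list of all rational boxes in $\mathbb R^j$.

\emph{Standardization contrasts} exploit nonlinearity under MCAR. For $1\le r\le q$, let $\hat f_r$ be the least-squares fit of $Y_J$ on $\phi_r$ among completers, and let $\hat\tau_r=\En[\hat f_r(X,1)-\hat f_r(X,0)]$. The contrast is $\hat\tau_r-\hat\tau_A$, with
\begin{align*}
\hat u&=\hat A_r(Z)R_J\{Y_J-\hat f_r(Z)\}+\hat f_r(X,1)-\hat f_r(X,0)-\hat\tau_r-\hat\psi,\\
\hat A_r(z)&=\En[\phi_r(X,1)-\phi_r(X,0)]^\top\En[R_J\phi_r\phi_r^\top]^{-1}\phi_r(z).
\end{align*}

\emph{Weighting contrasts} exploit heteroskedasticity. They rely on a linear final mean, so we switch them off when dropout looks completely random. Let $\hat s$ be the supremum over $j,w,x$ of the absolute sample covariance of $R_j$ and $1(X\le x)$ in arm $w$. Put $\hat\kappa=\min\{1,(n^{1/4}\hat s-1)_+\}$. The contrasts are the coordinates of $\En[\hat u]$, with
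\[
\hat u=\hat\kappa R_J(\phi_q-\hat\Lambda D)(Y_J-D^\top\hat\theta),\qquad \hat\Lambda=\En[R_J\phi_qD^\top]\En[R_JDD^\top]^{-1}.
\]

Stack all contrasts into $\hat U$ and their influence functions into $\hat u$. One ridge regression completes the estimator:
\begin{equation}\label{eq:est}
\hat c=\arg\min_c\Big\{\En[(\hat\psi-c^\top\hat u)^2]+\frac{|c|^2}{q}\Big\},\qquad
\hat\tau=\hat\tau_A-\hat c^\top\hat U,\qquad \hat V=\En[(\hat\psi-\hat c^\top\hat u)^2].
\end{equation}

\section{Efficiency}

\subsection{Theory}

The three orders correspond to three ways of predicting $\epsilon_J$ from the first $j$ visits. Set $G_0=0$ and $G_J=\epsilon_J$. For $1\le j<J$, let
\[
G_j=\begin{cases}0,&k=0,\\
\text{the best linear predictor of $\epsilon_J$ from $\epsilon_{\le j}$, conditionally on $Z$},&k=1,\\
\E[\epsilon_J\mid Z,Y_{\le j}],&k=2.\end{cases}
\]
With $\widetilde W=(W-\pi_1)/(\pi_0\pi_1)$, define
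\begin{gather}
v_k(Z)=\frac{\sigma^2}{p_J}-\sum_{j=1}^{J-1}\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)\E[G_j^2\mid Z],\label{eq:v}\\
V_k=e_W^\top\E[DD^\top/v_k]^{-1}e_W,\qquad
V_k^{\cC}=\E[\widetilde W^2v_k]+\V[m_J(X,1)-m_J(X,0)].\notag
\end{gather}
On $\cL(a,b,L)$ we have $V_2\le V_1\le V_0\le V_A$. Here $V_0$ is the variance of optimally weighted least squares on the complete cases, and it equals $V_A$ if $\sigma^2$ is constant. By \eqref{eq:v}, $v_1(z)<v_0(z)$ exactly when subjects with $Z=z$ can drop out after providing an outcome correlated with their final one.

Smoothness determines which orders can be used. Let
\[
k(a,b)=\begin{cases}0,&a+b\le K/2,\\ 1,&a\le K/2<a+b,\\ 2,&a>K/2.\end{cases}
\]

\begin{theorem}\label{thm:gain}
Let $a,b\ge0$ and use ANCOVA$\oplus$ of order $k\le k(a,b)$. Let $q$ be fixed, or let $q=q_n\to\infty$ sufficiently slowly, at a rate that need not depend on $a,b,L$ or $P$.
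\begin{itemize}
\item[(i)] For every $L$, $\sqrt n(\hat\tau-\tau)/\hat V^{1/2}\rightsquigarrow\mathcal N(0,1)$ uniformly over $\cC\cup\cL(a,b,L)$.
\item[(ii)] In every sample, $\hat V\le\hat V_A$.
\item[(iii)] Suppose $q_n\to\infty$ and $P_0\in\cC\cup\cL(a,b,L_0)$. Put $V=V_k^{\cC}(P_0)$ if $P_0\in\cC$, and $V=V_k(P_0)$ otherwise. For every $\eta>0$ there is a $\delta>0$ such that, for every $L$, $P(\hat V>V+\eta)\to0$ uniformly over the laws in $\cC\cup\cL(a,b,L)$ within total variation distance $\delta$ of $P_0$.
\item[(iv)] On $\cC$, $V_2^{\cC}\le V_1^{\cC}\le V_{\rm IMMRM}$, the asymptotic variance of IMMRM.
\end{itemize}
If $\hat\kappa$ is replaced by $1$, then (i)--(iii) hold on $\cL(a,b,L)$ alone, with $V=V_k(P_0)$ at every $P_0\in\cL(a,b,L_0)$.
\end{theorem}

By (i), the bounds on $\hat V$ describe the actual sampling error. Parts (i) and (ii) hold already for $q=1$. Theorem 1 of \cite{wangdu} states that $V_{\rm IMMRM}$ is at most the asymptotic variance of each of ANCOVA, MMRM and MMRM$\otimes$, under MCAR with the same missingness law in both arms and the regularity conditions given there. Under those conditions, (iii) and (iv) therefore show that ANCOVA$\oplus$ of order $1$ or $2$ is at least as precise as all four. This includes the no-dropout case of \cite{schuler}.

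We next ask whether another method could gain more, or could gain under weaker smoothness. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Call a lower confidence limit $\underline\tau_n$, computed from the observed data, \emph{valid} if
\[
\limsup_n\sup_{P\in\cL(a,b,L)}P\{\underline\tau_n>\tau(P)\}\le\alpha\quad\text{for every }L.
\]
The ANCOVA limit is valid for all $a,b\ge0$. For $t>0$, the \emph{assured power} at $P_0\in\cL(a,b,L_0)$ is
\[
\lim_{\delta\downarrow0}\ \inf_{L\ge L_0}\ \liminf_n\ \inf_{\substack{P\in\cL(a,b,L)\\ \|P-P_0\|_{\rm TV}\le\delta}}P\{\underline\tau_n>\tau(P)-t/\sqrt n\}.
\]
This is the probability, guaranteed near $P_0$, of rejecting a null value that lies $t/\sqrt n$ below the truth.

\begin{theorem}\label{thm:limit}
Let $a,b\ge0$ and $k=k(a,b)$. Let $P_0\in\cL(a,b,L_0)$ satisfy (A1)--(A2) with a constant smaller than $C$. The greatest assured power at $P_0$ among all valid procedures is
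\[
\Phi\big(t/\sqrt{V_k(P_0)}-z_\alpha\big).
\]
It is attained by $\hat\tau-z_\alpha(\hat V/n)^{1/2}$ with order $k$, slowly growing $q_n$, and $\hat\kappa$ replaced by $1$. The replacement is unnecessary if $P_0\notin\cC$. If $\max(a,b)\le K/4$, the bound holds even at the single law $P_0$: every valid procedure satisfies
\[
\limsup_nP_0\{\underline\tau_n>\tau(P_0)-t/\sqrt n\}\le\Phi\big(t/\sqrt{V_0(P_0)}-z_\alpha\big).
\]
\end{theorem}

The reason for the thresholds is that dropouts are informative only because they resemble completers with the same covariates. No two subjects have exactly the same covariates, and neighbors are about $n^{-1/K}$ apart. Over that distance the dropout probability and an intermediate mean can vary together, which produces a bias of order $n^{-(a+b)/K}$. This is negligible beside $n^{-1/2}$ only when $a+b>K/2$. Nonlinear functions of the intermediate outcomes need not have smooth means, so using them requires $a>K/2$. Appendix \ref{app:eff} gives the proofs.

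\subsection{Examples}

\subsubsection{Setup}
The first example has $J=2$, $K=1$, $\pi_1=1/2$, $X$ uniform and $p_1=1$. Let $N_1,N_2$ be jointly standard normal with correlation $\rho\in(0,1)$, independent of $(Z,T)$, and set
\[
Y_1=\exp(-2X)N_1,\qquad Y_2=N_2,\qquad p_2=\tfrac12+\tfrac25X.
\]
The second follows the power simulations of \cite{schuler}, with a general number $K$ of uniform covariates. It has $J=3$, linear means, and Gaussian errors with unit variance and common correlation $\rho=0.9$. Before each visit, $30\%$ of the remaining subjects leave completely at random.

\subsubsection{Results}
In the first example every mean is linear and both arms have the same dropout law. By \eqref{eq:mmrm}, the influence functions of ANCOVA and MMRM$\otimes$ are $2\widetilde WR_2Y_2$ and $\widetilde W\{2R_2Y_2+\gamma(1-2R_2)Y_1\}$, where $\gamma=\E[R_2Y_1Y_2]/\E[R_2Y_1^2]>0$. Hence
\[
V_\otimes-V_A=4\gamma^2\,\E[(1-4p_2)Y_1^2]=4\gamma^2\,\E[Y_1^2]\Big\{\tfrac85\big(\coth4-\tfrac14\big)-1\Big\}>0.
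\]
So the interactions in MMRM$\otimes$ do not prevent a loss of power, even with equal allocation. In contrast, $v_1/v_0=1-(1-p_2)\rho^2<1$, and ANCOVA$\oplus$ has a strict gain.

In the second example $V_0=V_A$ and
\[
V_1^{\cC}/V_A=V_1/V_A=V_2/V_A=1-0.21\rho^2-0.6\rho^2/(1+\rho)\approx0.574.
\]
Suppose that we require validity whenever the final mean is linear and the dropout probabilities and intermediate means are Lipschitz ($a=b=1$). For $K\le3$, ANCOVA$\oplus$ obtains the whole $43\%$ reduction in variance. For $K\ge4$, no valid procedure has more local power than ANCOVA, although the data follow the Gaussian MMRM$\otimes$ model exactly.

\section{Sensitivity to dropout}

\subsection{Theory}

If dropout depends on covariates and the final mean is nonlinear, ANCOVA converges to a value $\tau_A$ that may differ from $\tau$. Schuler \cite{schuler} leaves open how the biases of longitudinal and complete-case analyses compare in that event. The dropout contrasts allow a longitudinal analysis whose asymptotic bias is the same as that of ANCOVA.

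\begin{theorem}\label{thm:bias}
Let $k$ and $q$ be as in Theorem \ref{thm:gain}, and use only the dropout contrasts in \eqref{eq:est}. Then $\hat V\le\hat V_A$, and $\sqrt n(\hat\tau-\tau_A)/\hat V^{1/2}\rightsquigarrow\mathcal N(0,1)$ uniformly over $\cS(a,b,L)$ for every $L$. If $q_n\to\infty$, then at each law in this class
\[
\hat V\le V_A-\E[A^2p_J^2\,(v_0-v_k)]+o_P(1).
\]
\end{theorem}

No mean is assumed to be linear here. Without dropout, the contrasts vanish and the estimator equals ANCOVA, as MMRM$\otimes$ does. Theorem \ref{thm:bias} thus extends the no-loss guarantee of \cite{schuler} to covariate-dependent dropout, with an explicit gain.

\subsection{Example}

\subsubsection{Setup}
Keep the design of the first example, but let
\[
Y_1=X^2+N_1,\qquad Y_2=N_2,\qquad p_2(x,0)=\tfrac12,\qquad p_2(x,1)=\tfrac38(1+x^2).
\]
Treatment has no effect on the outcomes, and the Gaussian ANCOVA model is exactly correct.

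\subsubsection{Results}
By symmetry, all limiting slopes on $X$ are zero. Among completers the mean of $Y_1$ is $1/3$ under control and $2/5$ under treatment. Among all subjects it is $1/3$ in both arms. By \eqref{eq:mmrm}, MMRM$\otimes$ converges to $-\gamma/15$. Here $\gamma=\rho/(1+s^2)>0$, and $s^2$ is the pooled within-arm variance of $X^2$ among completers. The same calculation applies to IMMRM, with $s^2$ taken from the treated arm.

Both likelihood estimators are therefore inconsistent. The equal robustness of MMRM$\otimes$ and ANCOVA reported in \cite{schuler} depends on linearity at the intermediate visits. ANCOVA$\oplus$ is valid in this example by Theorem \ref{thm:gain}, and it is strictly more precise than ANCOVA because $v_1<v_0$.

\section{Discussion}

Intermediate outcomes can add power to complete-case ANCOVA while preserving its protection against covariate-dependent dropout. To achieve this, the covariate effects at intermediate visits should be fitted flexibly, and the correction should be weighted to minimize the sandwich variance. Theorem \ref{thm:limit} shows that the resulting gain cannot be improved, and it identifies the smoothness classes in which intermediate outcomes offer no assured gain.

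Our results concern two arms, simple randomization, monotone dropout and continuous covariates. Within MCAR, Wang and Du \cite{wangdu} allow more general designs, covariates and missingness patterns. Assumption (A1) is the dropout assumption of \cite{schuler}, and it excludes dropout driven by earlier outcomes. Under such dropout a correctly specified MMRM$\otimes$ remains consistent, whereas ANCOVA and our estimator generally do not.

Apart from the inequality $\hat V\le\hat V_A$, the guarantees are asymptotic. We report no simulations, and the local fits will need large samples when $K$ is large. The analyst must choose the order $k$, and we prove that a suitable rate for $q_n$ exists without giving a rule for it. Finally, when $\max(a,b)>K/4$, Theorem \ref{thm:limit} bounds the power assured over a neighborhood. It does not exclude higher power at particular laws.

\subsection*{Data Sharing Statement}
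This work uses no data.

\appendix

\section{Additional notation and setup}

We prove uniform statements along an arbitrary sequence of laws in the class, suppressing the index. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the law within its class. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm.

Put $R_0=p_0=1$, $\lambda_j=p_{j+1}/p_j$ and $\Delta_j=G_j-G_{j-1}$. Given $Z$, the $G_j$ are projections of $\epsilon_J$ on nested spaces. The $\Delta_j$ are therefore conditionally orthogonal, and $\E[\Delta_j\epsilon_J\mid Z]=\E[\Delta_j^2\mid Z]$. By (A1) and summation by parts,
\begin{equation}\label{eq:xi}
\xi=\sum_{j=1}^J\frac{R_j\Delta_j}{p_j}\quad\text{satisfies}\quad \E[\xi\mid Z,T]=0,\qquad \E[\xi^2\mid Z]=\sum_{j=1}^J\frac{\E[\Delta_j^2\mid Z]}{p_j}=v_k .
\end{equation}
In particular $\sigma^2\le v_k\le C\sigma^2$, so $v_k$ is bounded above and below.

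For any functions $H_j(Z,Y_{\le j})$ with $H_0=0$ and $H_J=\epsilon_J$,
\begin{align}
\sum_{j=1}^J\frac{R_j(H_j-H_{j-1})}{p_j}
&=\frac{R_J\epsilon_J}{p_J}-\sum_{j=1}^{J-1}\frac{R_j(R_{j+1}-\lambda_j)H_j}{p_{j+1}}\label{eq:parts}\\
&=\epsilon_J+\sum_{j=0}^{J-1}\Big(\frac{R_{j+1}}{p_{j+1}}-\frac{R_j}{p_j}\Big)(\epsilon_J-H_j).\notag
\end{align}
Given $(Z,Y)$, the sequence $R_j/p_j$ is a martingale. The second moment of \eqref{eq:parts} given $Z$ is thus
\begin{equation}\label{eq:second}
\sigma^2+\sum_{j=0}^{J-1}\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)\E[(\epsilon_J-H_j)^2\mid Z].
\end{equation}
If each $H_j$ is linear in $\epsilon_{\le j}$ given $Z$, this is at least $v_1$, its value at the best linear predictors.

\section{Large-sample theory}

We begin with the dropout contrasts. Fix $j$ and $h$, and write $\lambda=\lambda_j$ and $\mu=\E[h\mid Z]$. Let $\Pi$ be the orthogonal projection, under the law of $Z$ given $R_j=1$, on the functions that are polynomials of degree at most $\lfloor K/2\rfloor$ in each cell.

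\begin{lemma}\label{lem}
Let $k\le k(a,b)$, let $\hat u$ be as in \eqref{eq:contrast}, and put $u=R_j(R_{j+1}-\Pi\lambda)(h-\Pi\mu)$. Uniformly over $\cC\cup\cS(a,b,L)$,
\[
\En[\hat u]=\En[u]+o_P(n^{-1/2}),\qquad \E[u]=o(n^{-1/2}),\qquad \En[(\hat u-u)^2]=o_P(1).
\]
Under (A1)--(A2) alone, $\Pi$ is uniformly bounded as an operator in the supremum norm.
\end{lemma}

\begin{proof}
For a cell $c$, let $b_c(Z)$ list the monomials in coordinates rescaled to the unit cube, and set it to zero outside $c$. The density of $X$ and $p_j$ are bounded above and below. Hence all eigenvalues of $n\E[R_jb_cb_c^\top]$ are $\asymp\log^2n$, as is $nP(Z\in c)$. This gives $\|\Pi f\|_\infty\lesssim\|f\|_\infty$.

Put $r=\lambda-\Pi\lambda$ and $r'=\mu-\Pi\mu$. Both are bounded. Since $\Pi$ reproduces Taylor polynomials, a function $f$ of bounded $s$-H\"older norm satisfies
\[
\|f-\Pi f\|_\infty\lesssim(\log^2n/n)^{\min(s,\lfloor K/2\rfloor+1)/K}.
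\]
On $\cS(a,b,L)$, $\lambda$ has bounded $a$-H\"older norm. For the functions $h$ of order $1$, $\mu$ has bounded $b$-H\"older norm and $a+b>K/2$. For those added at order $2$, $\mu$ is bounded and $a>K/2$. On $\cC$, $r=0$. In all cases
\begin{equation}\label{eq:product}
\|r\|_\infty\|r'\|_\infty=o(n^{-1/2}).
\end{equation}
By (A1), $\E[u]=\E[R_jrr']$, which proves the second assertion.

Let $\mathcal F$ be generated by all $(Z_i,R_{i,j})$. By Bernstein's inequality and a union bound, there is an event $\mathcal E\in\mathcal F$ of probability $1-O(n\exp(-c_0\log^2n))$, for some $c_0>0$, on which all eigenvalues of every $n\En[R_jb_cb_c^\top]$ are $\asymp\log^2n$.

Regard $r$, $r'$, $e=R_{j+1}-\lambda$ and $e'=h-\mu$ as vectors indexed by the subjects with $R_j=1$. Let $H$ be the hat matrix of the cellwise regression. It is $\mathcal F$-measurable and has trace $\lesssim n/\log^2n$. On $\mathcal E$ it is bounded in the supremum norm, and
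\[
|Hr|^2\lesssim(\log n)^{-2}\sum_c\big|n\En[R_jb_cr]\big|^2.
\]
Each $R_jb_cr$ has mean zero by the definition of $\Pi$. Therefore $\E[|Hr|^21_{\mathcal E}]\lesssim n/\log^2n$, and the same holds for $r'$.

Given $\mathcal F$, the vectors $e$ and $e'$ are independent by (A1). Each has independent centered coordinates of bounded variance. The conditional expectations of $|He|^2$, $|He'|^2$ and $(e^\top He')^2$ are thus $\lesssim\operatorname{tr}H$. Those of $(r^\top He')^2$ and $(e^\top Hr')^2$ are $\lesssim|Hr|^2$ and $\lesssim|Hr'|^2$. Also $|r^\top Hr'|\le|r||r'|=o(\sqrt n)$ by \eqref{eq:product}. Writing $x=e+r$ and $y=e'+r'$, we obtain
\[
x^\top Hy=o_P(\sqrt n),\qquad |Hx|^2+|Hy|^2=o_P(n).
\]
Since $I-H$ annihilates $\Pi\lambda$ and $\Pi\mu$, we have $n\En[\hat u]=x^\top(I-H)y=n\En[u]-x^\top Hy$. This proves the first assertion.

Finally, $\hat u_i-u_i=-(x-Hx)_i(Hy)_i-(Hx)_iy_i$. On $\mathcal E$ the coordinates of $x$ and $Hx$ are bounded. By Cauchy--Schwarz,
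\[
\sum_i(\hat u_i-u_i)^2\lesssim|Hy|^2+|Hx|\Big(\sum_iy_i^4\Big)^{1/2}=o_P(n).\qedhere
\]
\end{proof}

\subsection{Efficiency}\label{app:eff}

\subsubsection{ANCOVA$\oplus$ is valid and never has a larger standard error than ANCOVA.}\label{app:valid}

Part (ii) of Theorem \ref{thm:gain} follows by comparing $\hat c$ with $c=0$ in \eqref{eq:est}. For (i), first fix $q$. Let $u$ collect the functions of Lemma \ref{lem} and the population versions of the other influence functions. In these, $\hat\kappa$ is replaced by $\kappa_n=\min\{1,(n^{1/4}s-1)_+\}$, where $s$ is the population value of $\hat s$. We claim that
\begin{equation}\label{eq:linear}
\hat\tau_A-\tau=\En[\psi]+o_P(n^{-1/2}),\quad \hat U=\En[u]+o_P(n^{-1/2}),\quad \En[(\hat\psi-\psi)^2+|\hat u-u|^2]=o_P(1),
\end{equation}
with $\E[\psi]=0$ and $\E[u]=o(n^{-1/2})$.

Lemma \ref{lem} covers the dropout contrasts. The remaining regressions have fixed dimension, bounded regressors and uniformly nonsingular Gram matrices. The usual least-squares expansions therefore apply, and only the centering needs to be checked. On $\cL(a,b,L)$, every population fit equals $m_J$, so $\tau_A=\tau_r=\tau$ and $\E[R_J\phi_q(Y_J-D^\top\theta)]=0$. On $\cC$, completers are representative of their arm. Every fit has an intercept for each arm and so reproduces both arm means, which again gives $\tau_A=\tau_r=\tau$.

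Orthants form a Vapnik--Chervonenkis class, so $\hat s-s=O_P(n^{-1/2})$ and $\hat\kappa-\kappa_n=o_P(1)$. On $\cC$ we have $s=0$. There the weighting contrasts and their influence functions vanish with probability tending to one. This proves \eqref{eq:linear}. On $\cL(a,b,L)$ it also holds with $\hat\kappa=\kappa_n=1$.

All influence functions are $\lesssim1+|Y|$, so their fourth moments are bounded. The sample second moments of $(\hat\psi,\hat u)$ therefore differ by $o_P(1)$ from the population second moments of $(\psi,u)$. Hence $\hat c-c_n=o_P(1)$ for the bounded sequence $c_n=(\E[uu^\top]+I/q)^{-1}\E[u\psi]$. With $\psi_n=\psi-c_n^\top u$,
\[
\sqrt n(\hat\tau-\tau)=\sqrt n(\En-\E)[\psi_n]+o_P(1),\qquad \hat V=\V[\psi_n]+o_P(1).
\]

To bound this variance below, write $\psi_n$ as $R_JA'(Z)Y_J$ plus a function of $(Z,T,Y_{<J})$. The definitions give $\E[R_JAW]=\E[R_JA_rW]=1$ and $\E[R_J(\phi_q-\Lambda D)W]=0$. Thus $\E[R_JA'W]=1$, whatever the value of $c_n$. By (A1), (A2) and Cauchy--Schwarz,
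\[
\V[\psi_n]\ge\E[\V(\psi_n\mid Z,T,Y_{<J})]\ge\E[R_JA'^2]/C\ge1/C.
\]
Lyapunov's theorem now gives (i) for fixed $q$.

Each class with $k(a,b)\ge k$ is contained in such a class with rational $a,b$ and integer $L$. Enumerate the latter classes. Let $\mathrm{err}(n,q,i)$ be the largest Kolmogorov distance from normality in the $i$th class. It tends to zero for fixed $q$ and $i$, so there is $\bar q_n\to\infty$ with $\max_{q,i\le\bar q_n}\mathrm{err}(n,q,i)\to0$. Any $q_n\le\bar q_n$ satisfies (i). \qed

\subsubsection{The variance is at most $V_k$ or $V_k^{\cC}$.}\label{app:attain}

We prove (iii). If $P_0\in\cC$ and $\hat\kappa$ is estimated, omit the weighting contrasts from the following minima, which can only increase them. Otherwise $\kappa_n=1$ near $P_0$ for large $n$, because $s$ is continuous in total variation and vanishes only on $\cC$.

Let $\hat F_q$ be the minimum value of the penalized criterion in \eqref{eq:est}, and let $F_{n,q}(P)$ be its population version. The contrasts are nested in $q$ and the penalty decreases. For fixed $q$ and large $n$, it follows that
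\begin{equation}\label{eq:F}
\hat V\le\hat F_{q_n}\le\hat F_q=F_{n,q}(P)+o_P(1),
\end{equation}
uniformly over the class for each $L$.

Let $P_n\to P_0$ in total variation, assuming only (A1)--(A2). Expectations of functions bounded by a multiple of $1+|Y|^2$ then differ by $o(1)$ under $P_n$ and $P_0$, uniformly over such functions. So the fixed-dimensional regression coefficients converge, and the bounded functions $\lambda$ and $\mu$ converge in $L^2(dx)$ in each arm.

The operators $\Pi$ are uniformly bounded on $L^2(dx)$, since they are orthogonal projections for uniformly equivalent norms. They converge to the identity on continuous functions, hence on all of $L^2(dx)$. Thus $\Pi\lambda$ and $\Pi\mu$ stay bounded and converge in $L^2(dx)$ to the values of $\lambda$ and $\mu$ under $P_0$. By dominated convergence, $F_{n,q}(P_n)\to F_q$, the penalized minimum under $P_0$ with dropout influence functions
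\begin{equation}\label{eq:limitu}
R_j(R_{j+1}-\lambda_j)(h-\E[h\mid Z]).
\end{equation}

As $q\to\infty$, $F_q$ decreases to the squared distance in $L^2(P_0)$ from $\psi$ to the closed span $\cU$ of the limiting influence functions of all the contrasts. Suppose this is at most $V$. Choose $q$ with $F_q<V+\eta/2$. By the convergence just proved, there are $\delta$ and $n_0$, not depending on $L$, such that $F_{n,q}(P)<V+\eta/2$ whenever $n\ge n_0$ and $\|P-P_0\|_{\rm TV}\le\delta$. Then \eqref{eq:F} gives (iii).

It remains to bound the distance. Polynomials in each arm are dense in $L^2(Z)$. Their products with box indicators span a dense subspace of $L^2(Z,Y_{\le j})$. By \eqref{eq:limitu}, $\cU$ therefore contains $f(Z)R_j(R_{j+1}-\lambda_j)G_j$ for every bounded $f$ and $1\le j<J$. For $k=1$ this uses that $G_j$ is a combination of $\epsilon_1,\dots,\epsilon_j$ whose coefficients are bounded functions of $Z$, by (A2). Identity \eqref{eq:parts} now gives
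\begin{equation}\label{eq:inU}
f(Z)\,(R_J\epsilon_J/p_J-\xi)\in\cU\quad\text{for every bounded }f.
\end{equation}

\emph{Linear final mean, with weighting contrasts.} Here $\psi=AR_J\epsilon_J$. Put $A^*=e_W^\top\E[DD^\top/v_k]^{-1}D/v_k$ and $f=A-A^*/p_J$. Then $\E[R_JfD]=e_W-e_W=0$. Approximate $f$ by polynomials in each arm, and subtract their projections on $D$ among completers. Those projections tend to zero, so $fR_J\epsilon_J\in\cU$. With \eqref{eq:inU} this gives $\psi-A^*\xi\in\cU$. By \eqref{eq:xi}, $\|A^*\xi\|^2=V_k$.

\emph{MCAR.} Here $A_r=\widetilde W/p_J$, because this function lies in the span of $\phi_r$ and satisfies the defining equation $\E[R_JA_r\phi_r]=\E[\phi_r(X,1)-\phi_r(X,0)]$. Also $f_r\to m_J$ in $L^2$. The standardization contrasts and \eqref{eq:inU} give
\[
\psi-\{\widetilde W\xi+m_J(X,1)-m_J(X,0)-\tau\}\in\cU.
\]
By \eqref{eq:xi}, the expression in braces has squared norm $V_k^{\cC}$. \qed

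\subsubsection{IMMRM does no better under MCAR.}

We prove (iv). The inequality $V_2^{\cC}\le V_1^{\cC}$ follows from $v_2\le v_1$.

By the factorization of the likelihood \cite{anderson}, IMMRM regresses each $Y_j$ on $(1,X,Y_{<j})$ among subjects with $W=w$ and $R_j=1$. Let $\hat Q^w_j$ be the resulting affine prediction of $Y_J$ from $(X,Y_{\le j})$, with $\hat Q_J^w=Y_J$. The difference $\hat Q_j^w-\hat Q_{j-1}^w$ is a multiple of the $j$th regression residual, which averages to zero. The estimated mean of arm $w$ therefore equals
\[
\En[\hat Q_0^w]+\sum_{j=1}^J\En[\hat Q_j^w-\hat Q_{j-1}^w\mid W=w,R_j=1].
\]
For $j<J$, $\hat Q_j^w$ enters through a difference of averages over two groups. On $\cC$ its arguments have the same law in both groups. Replacing it by its limit $Q_j^w$ thus changes the display by $o_P(n^{-1/2})$. The influence function of IMMRM is consequently
\[
\psi_I=Q_0^1-Q_0^0-\tau+\widetilde W\sum_{j=1}^JR_j(Q_j^W-Q_{j-1}^W)/p_j .
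\]
We have $\E[\psi_I\mid X]=m_J(X,1)-m_J(X,0)-\tau$. Moreover, $\psi_I-\E[\psi_I\mid Z,T]$ is $\widetilde W$ times \eqref{eq:parts} with $H_j=Q_j^W-\E[Q_j^W\mid Z]$, which is linear in $\epsilon_{\le j}$. By \eqref{eq:second},
\[
\V[\psi_I]\ge\E[\V(\psi_I\mid Z,T)]+\V[\E(\psi_I\mid X)]\ge V_1^{\cC}.
\]
This completes the proof of Theorem \ref{thm:gain}. \qed

\subsubsection{No valid procedure assures more power.}

We prove Theorem \ref{thm:limit}. By Theorem \ref{thm:gain}(i) and (iii), the proposed confidence limit is valid and has assured power at least $\Phi(t/\sqrt{V_k+\eta}-z_\alpha)$ for every $\eta>0$. For the converse, fix a valid procedure and $\delta,\eta>0$. All quantities below are computed under $P_0$. For a function $g(Z,Y)$, let $\bar g$ be its conditional expectation given the observed data. By (A1), $\bar g=\E[g\mid Z,Y_{\le j}]$ on $\{T=j\}$.

\paragraph{Step 1: decomposing the least favorable score.}
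Put
\[
\vartheta=-t\,\E[DD^\top/v_k]^{-1}e_W/V_k,\qquad c(Z)=D^\top\vartheta/v_k,\qquad S=c\,\xi,\qquad F=c\sum_{l=1}^J\Delta_l/p_l.
\]
Then $e_W^\top\vartheta=-t$, $\|S\|=t/\sqrt{V_k}$ and $\E[F\epsilon_J\mid Z]=D^\top\vartheta$. For $1\le j<J$ define
\begin{gather*}
h_j=-c\sum_{l>j}\E[\Delta_l\mid Z,Y_{\le j}]/p_l,\qquad \zeta_j=\epsilon_{>j}-\E[\epsilon_{>j}\mid Z,Y_{\le j}],\\
g_j=h_j-\E[h_j\epsilon_{>j}^\top\mid Z]\;\E[\zeta_j\zeta_j^\top\mid Z]^{-1}\zeta_j .
\end{gather*}
The inverse is bounded by (A2), so $g_j\in L^2$. By construction,
\[
\E[g_j\mid Z,Y_{\le j}]=h_j,\qquad \E[g_j\mid Z]=0,\qquad \E[g_j\epsilon_{>j}\mid Z]=0.
\]
If $k=1$, each $\Delta_l$ with $l>j$ is conditionally orthogonal to $\epsilon_{\le j}$, so the whole vector $\E[g_j\epsilon\mid Z]$ vanishes. If $k=2$, then $h_j=g_j=0$.

On $\{T=j\}$ we have $S=\bar F+h_j$. On $\{T=0\}$ and $\{T=J\}$ we have $S=\bar F$. Let $d_j=p_j-p_{j+1}$, $\chi_j=1(T=j)-d_j$ and $g_0=F+\sum_jd_jg_j$, where sums over $j$ now run from $1$ to $J-1$. Then
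\begin{equation}\label{eq:decomp}
S=\bar g_0+\sum_j\chi_j\bar g_j,\qquad \E[g_0\mid Z]=0,\qquad \E[g_0\epsilon_J\mid Z]=D^\top\vartheta .
\end{equation}

\paragraph{Step 2: making the directions bounded.}
We claim that each $g_j$, $0\le j<J$, can be approximated arbitrarily well in $L^2$ by a bounded function $g_j'$ with these properties:
\begin{itemize}
\item $\E[g_j'\mid Z]=0$, and $\nu_j=\E[g_j'\epsilon\mid Z]$ is a polynomial in $X$ in each arm;
\item the last coordinate of $\nu_j$ is $D^\top\vartheta$ for $j=0$ and zero for $j\ge1$;
\item for $j\ge1$, $\nu_j=0$ if $k=1$, and $g_j'=0$ if $k=2$.
\end{itemize}
Let $\epsilon^\circ$ be $\epsilon1(|\epsilon|\le t_0)$, centered given $Z$. For large $t_0$, (A2) gives $\E[\epsilon^\circ\epsilon^\top\mid Z]\succeq I/(2C)$. So $\epsilon^*=\E[\epsilon^\circ\epsilon^\top\mid Z]^{-1}\epsilon^\circ$ is bounded and conditionally centered, and $\E[\epsilon^*\epsilon^\top\mid Z]=I$. Choose $\nu_j$ of the required form close to $\E[g_j\epsilon\mid Z]$ in $L^2$. Let $g_j^\circ$ be a conditionally centered truncation of $g_j$ that is close to $g_j$. Then
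\[
g_j'=g_j^\circ+(\nu_j-\E[g_j^\circ\epsilon\mid Z])^\top\epsilon^*
\]
proves the claim.

For a constant $M\ge1$, cut $[-1,1]^K$ into $N=\lceil(Mn)^{1/K}\rceil^K$ equal cubes. Let $B$ be a smooth function from the unit cube to $[0,1]$ that vanishes near the boundary and equals one outside a set of small measure. Let $B_n(x)$ consist of a rescaled copy of $B$ in each cube, and set
\[
S_n=\bar g_0'+B_n^2\sum_j\chi_j\bar g_j' .
\]
By \eqref{eq:decomp} and the bound on the density of $X$, we can choose first the $g_j'$ and then $B$ so that $\|S_n\|\le t/\sqrt{V_k}+\eta$ for all $n$ and $M$.

\paragraph{Step 3: two families of laws.}
Attach $J-1$ independent uniform signs to each cube, and let $\omega_j(x)$ be the $j$th sign of the cube containing $x$. For $k\le1$ and a small constant $\delta'>0$, put
\[
(\rho_T,\rho_Y)=\begin{cases}(\delta'n^{-a/K},\ n^{a/K-1/2}/\delta'),&a<K/2,\\ (n^{-1/2}/\delta',\ \delta'),&a=K/2.\end{cases}
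\]
Then $\rho_T\rho_Y=n^{-1/2}$, and both factors are at most $\delta'$ for large $n$. Also $\rho_T=O(n^{-a/K})$, and $\rho_Y=O(n^{-b/K})$ if $k=0$. For $k=2$ put $\rho_T=\rho_Y=0$. Define
\[
f_T=\rho_TB_n\sum_j\omega_j\chi_j,\qquad f_Y=\rho_YB_n\sum_j\omega_jg_j',
\]
\[
\frac{dP^1_\omega}{dP_0}=(1+f_T)(1+f_Y+n^{-1/2}g_0'),\qquad
\frac{dP^0_\omega}{dP_0}=\begin{cases}1+f_T,&\rho_T\ge\rho_Y,\\1+f_Y,&\rho_T<\rho_Y.\end{cases}
\]

Each factor has conditional mean one given $Z$, and depends either on $(Z,T)$ alone or on $(Z,Y)$ alone. For small $\delta'$ and large $n$ the factors are uniformly close to one. These are therefore probability laws, with the original law of $Z$ and with $T$ independent of $Y$ given $Z$. We take $\delta'$ small enough that every factor is at least $1/2$ and the laws lie within $\delta$ of $P_0$.

The slack in the constant $C$ preserves (A1)--(A2) when $\delta'$ is small. For the variance condition, note that $x^\top\E[\V(Y_{>j}\mid Z,Y_{\le j})\mid Z]x$ is a minimum of conditional mean squared prediction errors. It thus decreases by no more than the lower bound on the density factor.

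Under $P_\omega^1$ the retention probabilities and the mean vector are
\[
p_l+\rho_TB_n\sum_j\omega_jd_j\{1(j\ge l)-p_l\},\qquad m+\rho_YB_n\sum_j\omega_j\nu_j+n^{-1/2}\nu_0 .
\]
Under $P_\omega^0$ only one of the two terms involving $B_n$ is added. The $s$-H\"older norm of $\omega_jB_n$ is $O((Mn)^{s/K})$. By the choice of amplitudes and Step 2, both families lie in one class $\cL(a,b,L)$, with $L$ independent of $n$ and $\omega$. Writing $\tau_0=\tau(P_0)$, we have
\[
\tau(P_\omega^0)=\tau_0,\qquad \tau(P_\omega^1)=\tau_0-t/\sqrt n .
\]

\paragraph{Step 4: comparing the mixtures.}
Let $Q^0$ and $Q^1$ be the laws of the observed sample under the two families, averaged over $\omega$. A subject's observed-data density relative to $P_0$ is obtained by replacing each $g_j'$ with $\bar g_j'$. Given $Z_1,\dots,Z_n$, different cubes are independent under both mixtures. Let $\ell^0$ and $\ell^1$ be the two conditional densities, relative to $P_0$, of the data in one cube.

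If the cube holds one subject, averaging over the signs gives exactly
\[
\ell^0=1,\qquad \ell^1=1+n^{-1/2}S_n .
\]
In particular $\E[S_n\mid Z]=0$.

If it holds $r\ge2$ subjects, expand the product of their densities into at most $6^r$ terms. Every term present for $P^1_\omega$ but not for $P^0_\omega$ contains either a factor $n^{-1/2}\bar g_0'$ or a perturbation of the smaller amplitude. A term consisting of one such perturbation alone averages to zero over the signs. Every other such term is at most a constant to the power $r$ times $n^{-1/2}$, because $\min(\rho_T,\rho_Y)^2\le\rho_T\rho_Y\le n^{-1/2}$. Since $\ell^0\ge2^{-r}$, the squared Hellinger distance within the cube is at most
\[
\sup(\ell^1-\ell^0)^2/\ell^0\le C_1^r/n .
\]
Here and below the constants $C_i$ do not depend on $M$ or $n$.

Let $Q'$ follow $Q^1$ in cubes with one subject and $Q^0$ in all other cubes. Squared Hellinger distance is subadditive over products, and each cube has probability at most $C_2/N$. Averaging over the $Z_i$, the squared Hellinger distance between $Q'$ and $Q^1$ is at most
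\[
N\sum_{r\ge2}\binom nr\Big(\frac{C_2}N\Big)^r\frac{C_1^r}n\le\frac Nn\sum_{r\ge2}\frac{(C_1C_2n/N)^r}{r!}\le\frac{C_3}M .
\]
Choose $M$ so that $\|Q'-Q^1\|_{\rm TV}\le\eta$.

\paragraph{Step 5: the power bound.}
Let $E_n=\{\underline\tau_n>\tau_0-t/\sqrt n\}$. Validity gives $Q^1(E_n)\le\alpha+o(1)$, and hence $Q'(E_n)\le\alpha+\eta+o(1)$.

Consider the randomized map that keeps all $Z_i$, keeps the data of subjects who are alone in their cube, and redraws the remaining data from their conditional law under $Q^0$. It sends $n$ independent observations from $P_0$ to $Q^0$. It sends $n$ independent observations with relative density $1+n^{-1/2}S_n$ to $Q'$. Thus $E_n$ induces a randomized test between these two product laws.

The $S_n$ are uniformly bounded and centered. The log likelihood ratio of the product laws is therefore $\sqrt n\,\En[S_n]-\|S_n\|^2/2+o_P(1)$. Along any subsequence on which $\|S_n\|$ converges, the central limit theorem and the Neyman--Pearson lemma apply. For $\eta<1-\alpha$ they give
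\begin{equation}\label{eq:NP}
\limsup_nQ^0(E_n)\le\Phi\big\{\Phi^{-1}(\alpha+\eta)+t/\sqrt{V_k}+\eta\big\}.
\end{equation}
For each $n$, some $\omega$ has $P_\omega^0(E_n)\le Q^0(E_n)$. That law belongs to $\cL(a,b,L)$, lies within $\delta$ of $P_0$, and has treatment effect $\tau_0$. Since $\eta$ and $\delta$ were arbitrary, the bound on assured power follows.

Finally, suppose that $\max(a,b)\le K/4$. Take $\rho_T=\rho_Y=n^{-1/4}$ and $P_\omega^0=P_0$. The smoothness bounds of Step 3 still hold. In Step 4, $\ell^0=1$, terms consisting of a single signed perturbation average to zero, and all other nonconstant terms again carry a factor $n^{-1/2}$. So \eqref{eq:NP} holds with $Q^0(E_n)=P_0(E_n)$, which is the last assertion. \qed

\subsection{Bias under dropout}

We prove Theorem \ref{thm:bias}. At any law, $\hat\tau_A-\tau_A=\En[\psi]+o_P(n^{-1/2})$, and Lemma \ref{lem} makes no use of linearity. With only the dropout contrasts, \eqref{eq:linear} therefore holds uniformly on $\cS(a,b,L)$ with $\tau_A$ in place of $\tau$. The rest of Section \ref{app:valid} gives uniform normality and $\hat V\le\hat V_A$.

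Write $\psi=AR_J\epsilon_J+AR_J(m_J-D^\top\theta)$. By \eqref{eq:inU}, the squared distance from $\psi$ to $\cU$ is at most
\[
\|Ap_J\xi+AR_J(m_J-D^\top\theta)\|^2=\E[A^2p_J^2v_k]+\|AR_J(m_J-D^\top\theta)\|^2,
\]
where the cross term vanishes by \eqref{eq:xi}. The same expression with $v_0$ in place of $v_k$ equals $V_A$. The argument of Section \ref{app:attain} now gives the stated bound on $\hat V$. \qed

\end{document}
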